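\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{float}

\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Bounds for Bridge Location with Optional Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Bridge Location with Optional Preferences}
\institute{}
\maketitle

\begin{abstract}
Two parallel lines, each with one facility, are to be joined by a bridge that is free to cross. Every agent privately knows her location and the facilities that interest her, and pays the maximum, the sum, or the minimum of her distances to them. Geng, Liu, Qin, and Fang proved the following bounds for deterministic strategyproof mechanisms. In the max-variant and the sum-variant, the best approximation ratio is $1$ for the social cost and $5/3$ for the maximum cost. In the min-variant, it lies in $[2,3]$ for the social cost and in $[5/3,3]$ for the maximum cost.

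We give a short, self-contained proof of all these bounds, for the same mechanisms. The main simplification concerns the maximum cost: an estimate on the cost of a single agent replaces two seven-case analyses and also covers the min-variant. For the social cost, we write the three mechanisms as one order statistic of fixed rank and analyze them together.
\keywords{Bridge location \and optional preferences \and strategyproofness \and median mechanisms \and approximation ratio}
\end{abstract}

\section{Introduction}

A planner who chooses a site for public infrastructure often has to ask its users where they are and what they need. If payments are unavailable, the selection rule itself must make honest answers worthwhile. Procaccia and Tennenholtz~\cite{pt} proposed judging such strategyproof rules by the factor by which they can miss the optimum.

In bridge location, the facilities already exist on the two sides of an obstacle, and the planner chooses only the crossing point. Geng et al.~\cite{geng} studied this problem when an agent may need one facility or both. Their main result is a table of bounds for three individual costs and two social objectives. Its most laborious entries are the tight ratios of $5/3$ for the maximum cost, which they obtain by going through the possible orders of two extreme agents and three fixed points.

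This paper proves the whole table without that enumeration. We compare the output $s$ directly with an optimal position $t$. Moving the bridge from $t$ to $s$ costs any agent at most $2|s-t|$. In the max-variant and the sum-variant, if the move hurts anyone at all, then some agent on the other line already pays at least $3|s-t|$ at $t$. The ratio is therefore at most $1+2/3$.

\subsection{Related Work}

Both mechanisms below are built from medians of reported points and fixed points. Such rules go back to Moulin~\cite{moulin}. Our strategyproofness proofs use the classical argument for them: an agent on one side of a median cannot pull it toward herself.

\par\smallskip\noindent\textbf{Facility Location Games with Optional Preferences.}
Agents who care about a subset of the facilities were considered by Serafino and Ventre~\cite{sv} with the sum of distances as the cost, and by Chen et al.~\cite{chen} with the minimum and the maximum. In those models the planner places the facilities themselves.

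\par\smallskip\noindent\textbf{Facility Location Games with Prelocated Facilities.}
Chan and Wang~\cite{cw} studied where to add a shortcut to a line with a fixed facility. Z.~Qin et al.~\cite{zqin} introduced the bridge model in which every agent must cross. As reported in~\cite{geng}, the lower bound of $5/3$ and the idea of minimizing the social cost by balancing slopes come from that work. G.~Qin et al.~\cite{gqin} let every agent use the nearer facility, and proved deterministic bounds of $2$ and $3$ for the social cost.

The closest work is that of Geng et al.~\cite{geng}. We take from it the model, the mechanisms, the breakpoints, the auxiliary objective for the min-variant with its factor of $3$, and the instances behind the lower bounds and tight examples. The observation about the median in our Lemma~\ref{lem:median} also occurs in the proof of their Lemma~5, where it serves only the $3$-approximation for the min-variant. No result of these papers is assumed in our proofs.

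\subsection{Our Contributions}

We reprove Theorems 1--8 of~\cite{geng} at full strength, as listed in Table~\ref{tab:results}. The bounds are not new. The proofs are simpler in three respects.

\begin{enumerate}
\item For the maximum cost, the analysis in~\cite{geng} has seven cases for the max-variant. For the sum-variant it has seven cases, six subcases, and eight lower bounds on the optimum. The min-variant needs a third argument. Here one two-part estimate, Eq.~\eqref{eq:key}, gives all three ratios.
\item For the social cost, we assign a breakpoint to every agent, including those who never need the bridge. The selected rank then does not depend on the reports, so the different kinds of misreport need no separate treatment.
\item The lower bound of $2$ uses two instances and one deviation. The lower bound of $5/3$ follows the argument in~\cite{geng}, but uses three fixed instances in place of a parametrized family.
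\end{enumerate}
As a by-product, strategyproofness and the upper bounds for the maximum cost extend to any fixed public traversal cost $\tau\ge0$.

\begin{table}[H]
\caption{Bounds for deterministic strategyproof mechanisms with private locations, private preferences, and zero traversal cost.}\label{tab:results}
\centering
\scriptsize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Objective & Variant & Upper bound & Lower bound & Theorems in~\cite{geng}\\
\hline
Social cost & max, sum & $1$ (Theorem~\ref{thm:sc}) & $1$ (trivial) & 1, 2\\
 & min & $3$ (Theorem~\ref{thm:scmin}) & $2$ (Theorem~\ref{thm:sclb}) & 3, 4\\
\hline
Maximum cost & max, sum & $5/3$ (Theorem~\ref{thm:mc}) & $5/3$ (Theorem~\ref{thm:mclb}) & 5, 6, 7\\
 & min & $3$ (Theorem~\ref{thm:mcmin}) & $5/3$ (Theorem~\ref{thm:mclb}) & 5, 8\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

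Two parallel lines $L_1$ and $L_2$ share a real coordinate and carry facilities $F_1$ and $F_2$, respectively. A bridge at $s\in\R$ joins the two points with coordinate $s$ and costs nothing to cross. If the facilities have the same coordinate, a bridge there is best for everyone. Otherwise an affine change of coordinate puts $F_1$ at $1$ and $F_2$ at $0$, as we assume from now on.

There is a set $M$ of $m$ agents at points $x_i\in\R$ of $L_1$, and a disjoint set $N$ of $n$ agents at points $y_j\in\R$ of $L_2$. An agent's preference is the nonempty set of facilities that interest her. An instance $\mathbf c$ lists all locations and preferences. Let $A\subseteq M$ and $B\subseteq N$ consist of the agents interested in the facility on the opposite line, and let $M_{12}\subseteq A$ and $N_{12}\subseteq B$ consist of those interested in both facilities.

\subsection*{Individual costs}

The local and crossing distances of agents $i\in M$ and $j\in N$ are
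\begin{align*}
\ell_i&=|x_i-1|, & d_i(s)&=|x_i-s|+|s|,\\
\ell_j&=|y_j|, & d_j(s)&=|y_j-s|+|1-s|.
\end{align*}
For $s\in[0,1]$, the crossing distances become
\begin{equation}\label{eq:d}
d_i(s)=2\max\{s,x_i\}-x_i,\qquad d_j(s)=1+y_j-2\min\{s,y_j\}.
\end{equation}
The cost $C_k(s)$ of agent $k$ is $\ell_k$ if only the local facility interests her, and $d_k(s)$ if only the opposite one does. If both do, her cost is
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item $\max\{\ell_k,d_k(s)\}$ in the \textbf{max-variant};
\item $\ell_k+d_k(s)$ in the \textbf{sum-variant};
\item $\min\{\ell_k,d_k(s)\}$ in the \textbf{min-variant}.
\end{enumerate}
In every case, $C_k(s)$ is a nondecreasing, $1$-Lipschitz function of $d_k(s)$.

\subsection*{Social objectives}

The social cost is $\SC(s)=\sum_k C_k(s)$ and the maximum cost is $\MC(s)=\max_k C_k(s)$, where $k$ ranges over $M\cup N$. A deterministic mechanism maps each reported instance to a position in $\R$. It is \emph{strategyproof} if, whatever the others report, no agent can lower her true cost by reporting another location on her own line, another preference, or both. It is a \emph{$\gamma$-approximation} for an objective if, on every instance, the value at its output is at most $\gamma$ times the minimum over $\R$.

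\begin{lemma}[Moving the bridge]\label{lem:move}
The following hold in each variant.
\begin{enumerate}
\item[(i)] Each of the two objectives has a minimizer in $[0,1]$.
\item[(ii)] If $0\le t<s\le1$ and $C_k(t)<C_k(s)$, then $k\in A$, $x_k<s$, and $C_k(s)\le C_k(t)+2(s-t)$.
\end{enumerate}
\end{lemma}

Appendix~A contains the full proofs, in the order of the statements.

\begin{remark}\label{rem:mirror}
The \emph{reflection} exchanges the two lines and the two facilities, and sends every coordinate $z$, including that of the bridge, to $1-z$. It preserves all costs. Hence the mirror image of a strategyproof $\gamma$-approximation is again a strategyproof $\gamma$-approximation.
\end{remark}

\section{Social Cost}

One rule will serve for all three variants. Call an agent \emph{inactive} if only her local facility interests her. In the min-variant, also call $i\in M_{12}$ inactive if $x_i\ge1/2$, and $j\in N_{12}$ inactive if $y_j\le1/2$. All other agents are \emph{active}. The breakpoints of $i\in M$ and $j\in N$ are
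\begin{align*}
a_i&=\begin{cases}
1, & i\text{ inactive},\\
\med\{1/2,x_i,1\}, & i\in M_{12}\text{ in the max-variant},\\
\med\{0,x_i,1\}, & \text{otherwise},
\end{cases}\\
b_j&=\begin{cases}
0, & j\text{ inactive},\\
\med\{0,y_j,1/2\}, & j\in N_{12}\text{ in the max-variant},\\
\med\{0,y_j,1\}, & \text{otherwise},
\end{cases}
\end{align*}
where $\med$ denotes the median. Define the auxiliary cost $D_k=d_k$ for active agents in the min-variant, and $D_k=C_k$ in all other cases. Thus $C_k(s)$ is always a nondecreasing function of $D_k(s)$.

\begin{lemma}\label{lem:break}
For $i\in M$ and $j\in N$, the functions $D_i(s)-2\max\{s,a_i\}$ and $D_j(s)+2\min\{s,b_j\}$ are constant on $[0,1]$. Moreover, $C_k\le D_k\le3C_k$ on $[0,1]$ for every agent $k$.
\end{lemma}

\noindent\textbf{Mechanism 1.} Return the $(n+1)$-st smallest element of the multiset
\[
K=\{0\}\cup\{a_i:i\in M\}\cup\{b_j:j\in N\}.
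\]

In the respective variants, this rule has the same output as Mechanisms 1--3 of~\cite{geng}. Those mechanisms omit the inactive agents, and their rank is one more than the number of active agents on $L_2$. Restoring an inactive agent either adds a $1$ at the top of the list, or adds a $0$ at the bottom and raises the rank by one. Neither changes the selected value.

\subsection{Max-Variant and Sum-Variant}

\begin{theorem}\label{thm:sc}
In the max-variant and in the sum-variant, Mechanism~1 is strategyproof and minimizes the social cost.
\end{theorem}

\subsection{Min-Variant}

\begin{theorem}\label{thm:scmin}
In the min-variant, Mechanism~1 is a strategyproof $3$-approximation for the social cost.
\end{theorem}

\begin{theorem}\label{thm:sclb}
In the min-variant, every deterministic strategyproof $\gamma$-approximation for the social cost has $\gamma\ge2$. One agent on each line suffices to force this.
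\end{theorem}

\section{Maximum Cost}

We begin with the lower bound. Its proof uses only agents interested in a single facility, for whom the three variants agree.

\begin{theorem}\label{thm:mclb}
In each variant, every deterministic strategyproof $\gamma$-approximation for the maximum cost has $\gamma\ge5/3$. One agent on each line suffices to force this.
\end{theorem}

The upper bounds concern the following rule, which is Mechanism~4 of~\cite{geng}. Write $a=\min_{i\in A}x_i$ and $b=\max_{j\in B}y_j$ when these sets are nonempty.

\par\smallskip
\noindent\textbf{Mechanism 2.} If $B$ is empty, return $0$. Otherwise, if $A$ is empty, return $1$. If neither is empty, return $\med\{0,1/2,1,a,b\}$.
\par\smallskip

The output lies in $[0,1]$, and the rule commutes with the reflection whenever $A\cup B\ne\varnothing$. The next lemma shows that, up to reflection, only one situation needs analysis.

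\begin{lemma}\label{lem:median}
Let $s$ be the output of Mechanism~2. In each variant, if $C_k(t)<C_k(s)$ for an agent $k$ and some $t\in[0,s)$, then $k\in A$, $B\ne\varnothing$, and $s=\min\{1/2,b\}$.
\end{lemma}

\subsection{Max-Variant and Sum-Variant}

\begin{theorem}\label{thm:mc}
In the max-variant and in the sum-variant, Mechanism~2 is a strategyproof $5/3$-approximation for the maximum cost.
\end{theorem}

\subsection{Min-Variant}

\begin{theorem}\label{thm:mcmin}
In the min-variant, Mechanism~2 is a strategyproof $3$-approximation for the maximum cost.
\end{theorem}

\section{Conclusion and Future Work}

All upper bounds of Geng et al.~\cite{geng} follow from two short arguments. For the social cost, an order statistic marks the point where a slope changes sign. For the maximum cost, a single agent's cost bounds the distance from a suboptimal output to an optimal position. The second argument also tolerates a fixed traversal cost, as shown at the end of Appendix~A.

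We have not narrowed the two gaps for the min-variant. It would be of interest to close them, and to determine the best ratios for the maximum cost when the traversal cost is positive.

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:move}.}
\begin{proof}
(i) Move a bridge at distance $\delta$ from $[0,1]$ to the nearer endpoint. In each crossing route, the leg from the bridge to the facility shrinks by $\delta$, and the other leg grows by at most $\delta$. So no cost increases. By continuity, both objectives attain their minima on $[0,1]$.

(ii) Since $C_k(t)<C_k(s)$, we have $k\in A\cup B$ and $d_k(t)<d_k(s)$. By Eq.~\eqref{eq:d}, this forces $k\in A$ and $x_k<s$. Finally, $C_k(s)-C_k(t)\le d_k(s)-d_k(t)\le2(s-t)$.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:break}.}
\begin{proof}
By reflection, it suffices to treat $i\in M$. Let $s\in[0,1]$, so that $d_i(s)\ge x_i$. An inactive agent pays the constant $\ell_i$, because $x_i\ge1/2$ implies $\ell_i\le x_i\le d_i(s)$. This agrees with $a_i=1$. For $i\in M_{12}$ in the max-variant,
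\[
D_i(s)=\max\{1-x_i,d_i(s)\}=2\max\{s,x_i,1/2\}-x_i.
\]
For every other active agent, $D_i(s)$ is $2\max\{s,x_i\}$ plus a constant, by Eq.~\eqref{eq:d}. The first claim follows, since replacing $z$ by $\med\{0,z,1\}$ changes $\max\{s,z\}$ only by a constant on $[0,1]$.

The functions $C_i$ and $D_i$ can differ only in the min-variant, for $i\in M_{12}$ with $x_i<1/2$. There $C_i=\min\{\ell_i,D_i\}$ and $D_i(s)\le2-x_i\le3(1-x_i)=3\ell_i$, which gives the second claim.
\qed
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:sc} and~\ref{thm:scmin}.}
\begin{proof}
Let $s\in[0,1]$ be the truthful output. At most $n$ elements of $K$ lie strictly below $s$, and at most $m$ lie strictly above it.

\emph{Strategyproofness.} Suppose that $i\in M$ strictly prefers some $t\in[0,1]$ to $s$. Then $D_i(t)<D_i(s)$, so Lemma~\ref{lem:break} gives $t<s$ and $a_i<s$. The one element of $K$ that she controls is already below $s$. After any misreport, there are thus still at most $n$ elements below $s$, and the output is at least $s$. Likewise, if $j\in N$ strictly prefers $t$ to $s$, then $t>s$ and $b_j>s$. Any report of hers leaves at most $m$ elements above $s$, and the output is at most $s$.

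\emph{Approximation ratio.} Let $H=\sum_kD_k$. By Lemma~\ref{lem:break}, $H$ is continuous and piecewise linear on $[0,1]$, and its slope at $u\in(0,1)\setminus K$ is
\[
2\,|\{i:a_i<u\}|-2\,|\{j:b_j>u\}|=2\bigl(|\{e\in K:e<u\}|-(n+1)\bigr).
\]
This is negative for $u<s$ and nonnegative for $u>s$, so $s$ minimizes $H$ on $[0,1]$. By Lemma~\ref{lem:move}(i), some $t\in[0,1]$ minimizes $\SC$. In the max-variant and the sum-variant, $H=\SC$, so $s$ is optimal. In the min-variant, Lemma~\ref{lem:break} gives
\[
\SC(s)\le H(s)\le H(t)\le3\SC(t).
\]

\noindent\textbf{Tight Example.} In the min-variant, take an agent of $M_{12}$ at $1/2-\varepsilon$, where $0<\varepsilon<1/2$, and an agent at $1$ on $L_2$ interested only in $F_1$. The output $1/2-\varepsilon$ has social cost $3/2+\varepsilon$, whereas $\SC(1)=1/2+\varepsilon$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sclb}.}
\begin{proof}
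Place agent~1 at $0$ on $L_1$ and agent~2 at $1$ on $L_2$, each interested in both facilities. Their costs at $s\in\R$ are $\min\{1,2|s|\}$ and $\min\{1,2|1-s|\}$. This instance is its own reflection, so by Remark~\ref{rem:mirror} we may assume that the output is at most $1/2$. Agent~2 then pays $1$.

Now let agent~2 be interested only in $F_1$, and let $s$ be the new output. We have $2|1-s|\ge1$, or she would gain by making this report in the first instance. Hence, in the second instance,
\[
\SC(s)=\min\bigl\{1+2|1-s|,\ 2|s|+2|1-s|\bigr\}\ge2,
\]
whereas $\SC(1)=1$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mclb}.}
\begin{proof}
Let $f$ be strategyproof. In the instance $\mathbf c_x$, agent~1 is at $x$ on $L_1$, agent~2 is at $5/2$ on $L_2$, and each is interested only in the opposite facility. Since $\mathbf c_{-3/2}$ is its own reflection, we may assume that $h=f(\mathbf c_{-3/2})\le1/2$.

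The cost $|x-s|+|s|$ of agent~1 is minimal exactly on the closed segment between $0$ and $x$. She can obtain $h$ by reporting $-3/2$, so if this segment contains $h$, it also contains $f(\mathbf c_x)$. This gives the third column below in the first two rows; in the last row, $f(\mathbf c_x)=h$. The fourth column follows because agent~2 pays at least $7/2-2s$ at every $s\in\R$.
\begin{center}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Range of $h$ & $x$ & $s=f(\mathbf c_x)$ & $\MC(s)$ & $t$ & $\MC(t)$\\
\hline
$[0,1/2]$ & $1/2$ & $\le1/2$ & $\ge5/2$ & $1$ & $3/2$\\
$[-1/2,0)$ & $-1/2$ & $\le0$ & $\ge7/2$ & $3/4$ & $2$\\
$(-\infty,-1/2)$ & $-3/2$ & $\le-1/2$ & $\ge9/2$ & $1/2$ & $5/2$\\
\hline
\end{tabular}
\end{center}
Comparing $s$ with the listed position $t$ in $\mathbf c_x$ gives a ratio of at least $5/3$, $7/4$, or $9/5$, respectively. Each is at least $5/3$.
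\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:median}.}
\begin{proof}
Lemma~\ref{lem:move}(ii) gives $k\in A$ and $a\le x_k<s$. Since $s>t\ge0$, the set $B$ is nonempty too, so $s$ is the median of $0,1/2,1,a,b$. The entries $0$ and $a$ lie strictly below $s$. Hence $s$ is the least of the other three.
\qed
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:mc} and~\ref{thm:mcmin}.}
\begin{proof}
Let $s$ be the truthful output.

\emph{Strategyproofness.} Suppose that an agent gains by moving the output to $t<s$. By Lemma~\ref{lem:median}, she is on $L_1$, $B\ne\varnothing$, and $s=\min\{1/2,b\}$. Her report affects neither $B$ nor $b$. So the new output is either $1$ or a median of five numbers of which three, namely $1/2$, $1$, and $b$, are at least $s$. This contradicts $t<s$.

If she gains by moving the output to $t>s$, then $A\cup B\ne\varnothing$ both before the misreport (her cost is not constant) and after it (as $t>0$). Reflection therefore reduces this case to the previous one.

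\emph{Approximation ratio.} Let $t\in[0,1]$ be optimal, and assume $\MC(s)>\MC(t)$, since otherwise we are done. Then $A\cup B\ne\varnothing$, so by reflection we may assume $t<s$. An agent $k$ with $C_k(s)=\MC(s)$ satisfies $C_k(t)\le\MC(t)<C_k(s)$. Lemmas~\ref{lem:move}(ii) and~\ref{lem:median} thus give
\begin{equation}\label{eq:loss}
\MC(s)\le\MC(t)+2(s-t)
\end{equation}
and $s=\min\{1/2,b\}$. Let $j\in B$ be an agent located at $b$. From $b\ge s$, $1\ge2s$, and $t\ge0$ we obtain
\begin{equation}\label{eq:key}
d_j(t)=b+1-2t\ge3(s-t),\qquad \ell_j=b\ge s-t.
\end{equation}
In the max-variant and the sum-variant, $\MC(t)\ge C_j(t)\ge d_j(t)\ge3(s-t)$, so Eq.~\eqref{eq:loss} yields $\MC(s)\le\frac53\MC(t)$. In the min-variant, $\MC(t)\ge C_j(t)\ge\min\{\ell_j,d_j(t)\}\ge s-t$, so it yields $\MC(s)\le3\MC(t)$.

\smallskip
\noindent\textbf{Tight Example.} Take an agent at $x<0$ on $L_1$ interested only in $F_2$, and an agent of $B$ at $1/2$. The output is $1/2$. If $x=-3/2$ and the second agent is interested only in $F_1$, then $\MC(1/2)=5/2$ and $\MC(0)=3/2$. If $x=-1/2$ and she is interested in both facilities, then the min-variant has $\MC(1/2)=3/2$ and $\MC(0)=1/2$.
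\qed
\end{proof}

\subsection*{Positive Traversal Costs}

Let each crossing cost a fixed public amount $\tau\ge0$, so that $d_k(s)+\tau$ replaces $d_k(s)$ in the definition of $C_k(s)$. Each cost is still a nondecreasing, $1$-Lipschitz function of $d_k(s)$, and is still constant for agents outside $A\cup B$. Hence Lemmas~\ref{lem:move} and~\ref{lem:median} and Remark~\ref{rem:mirror} remain valid. No cost has decreased, so the lower bounds on $C_j(t)$ after Eq.~\eqref{eq:key} remain valid as well. Theorems~\ref{thm:mc} and~\ref{thm:mcmin} therefore hold for every $\tau\ge0$, by the same proof. We do not claim that their ratios are tight when $\tau>0$.

\end{document}
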